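# The exact step size range of stable gradient-adjusted RMSProp on the least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xu, and Xing proved that stable gradient-adjusted RMSProp (SGA-RMSProp) converges R-linearly on consistent least squares problems, for one step size, a large batch, and a small adjusted level. We remove these restrictions. For every batch size, adjusted level, and admissible choice of discounting factors, SGA-RMSProp converges R-linearly in mean square, uniformly in the initial point, if and only if stochastic gradient descent (SGD) does so with the same initial effective step size. We bound the rate in closed form and show that the bound is attained. Explicit estimates reduce the guaranteed number of sampled rows by a factor of at least the order of the squared condition number. The analysis extends to inconsistent problems and to Adam-style momentum.

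## 1. Introduction

For a finite-sum objective $f=\sum_{i=1}^n f_i$ on $\mathbb R^d$, the RMSProp method of Tieleman and Hinton [15] iterates
$$
u_k=\beta_ku_{k-1}+(1-\beta_k)g_k^2,\qquad x_{k+1}=x_k-\eta D_kg_k,\qquad D_k=\operatorname{diag}(u_k)^{-1/2}. \tag{1.1}
$$
Here $g_k$ is a stochastic gradient, $\beta_k$ is the discounting factor, and the square is taken entrywise.

We consider the linear least squares problem (LLSP) $f(x)=\frac12\|Ax-b\|^2$, where $A=(a_1,\dots,a_n)^\top$ has full column rank. Its minimizer is $x^*$, and the problem is *consistent* if $Ax^*=b$. Iteration $k$ draws $B$ independent indices $\xi_1,\dots,\xi_B$ with $\mathbb P(\xi_l=i)=p_i>0$ and uses
$$
g_k=\frac1B\sum_{l=1}^B\frac{a_{\xi_l}(a_{\xi_l}^\top x_k-b_{\xi_l})}{p_{\xi_l}}. \tag{1.2}
$$

Li, Xu, and Xing [10] introduced SGA-RMSProp. It chooses $\beta_k$ so that the diagonal entries of $D_k$ stay in $[\underline u,\overline u]$ and change by a factor of at most $1+\varepsilon$ per step. The parameter $\varepsilon$ is called the adjusted level. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $H=A^\top A$, and put
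$$
\alpha=\eta\overline u,\qquad \theta=\underline u/\overline u,\qquad \kappa=\lambda_1/\lambda_d,\qquad L=\max_i\|a_i\|^2/p_i .
$$
Their main result [10, Theorem 4.3] treats the consistent LLSP with $\alpha=2/(\lambda_1+\lambda_d)$. It reads
$$
\mathbb E\|x_{K+1}-x^*\|\le c_K\,(1-\theta\alpha\lambda_d+\alpha\sigma+\varepsilon)^K\|x_1-x^*\|, \tag{1.3}
$$
where
$$
\sigma=\sqrt{\frac{2(L-\lambda_d)\lambda_1\log(2d)}B}+\frac{(L-\lambda_d)\log(2d)}{3B}.
$$
The factor $c_K$, written $\rho\,G(\gamma_1,\dots,\gamma_K)^K$ there, lies in $[\theta,1]$ and does not affect the rate. The base in (1.3) is below one only if
$$
\varepsilon<\theta\alpha\lambda_d\quad\text{and}\quad B>2\theta^{-2}\kappa\,(L/\lambda_d-1)\log(2d).
$$
On the synthetic problems of [10] this requires $B>5\cdot10^5$, whereas the experiments use $B=50$ and $B=1000$.

Much more is known for SGD, where $D_k\equiv I$. Strohmer and Vershynin [14] proved linear convergence with one row per step, and Moorman et al. [11] treated mini-batches. The exact mean-square stability threshold was identified by Défossez and Bach [4], Jain et al. [9], and Mulayoff and Michaeli [12]. Cai et al. [2] extended the criterion to momentum. These criteria concern products of independent, identically distributed matrices. They do not cover (1.1), where $D_k$ depends on the whole trajectory, including the current batch.

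Among adaptive methods, Xie et al. [17] proved linear convergence for AdaGrad-norm, which has a scalar step size. Vaswani et al. [16] obtained an $O(1/K)$ rate under convex interpolation for AMSGrad [13] with a bounded preconditioner. Chakrabarti and Baranwal [3] proved linear convergence of stochastic AdaGrad to a neighborhood for small steps. For RMSProp, Dimitrieski et al. [7] studied full gradients. Dereich and Jentzen [5] bounded a stopped process under nondegenerate noise, with remainder terms depending on the step size and on $1-\beta$. To our knowledge, (1.3) has remained the best guarantee for SGA-RMSProp.

Our contributions are the following.

- **Exact range and sharp rate.** Let $\alpha^*$ be the mean-square threshold of SGD. For all $B\ge1$ and $\varepsilon>0$, SGA-RMSProp converges R-linearly in mean square, uniformly in $x_1$, exactly when $\alpha<\alpha^*$ (Theorem 4.3). Our bound on the rate is attained (Proposition 5.1).
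- **Explicit estimates.** At the step size of [10], we obtain a smaller base than (1.3), in a stronger norm. With a step size adapted to the batch, $O(\theta^{-1}L/\lambda_d)$ sampled rows suffice per digit of accuracy. This improves [10, Corollary 4.4] by a factor of order $\theta^{-2}\kappa^2\log(2d)$ (Corollary 4.5).
- **Role of the adjusted level.** A small $\varepsilon$ gives prefactor one. An arbitrary $\varepsilon$ gives the same rate with prefactor $\theta^{-2d}$, and exponential dependence on $d$ is then unavoidable (Proposition 5.2).
- **Extensions.** The whole range $\alpha<\alpha^*$ carries over to the inconsistent LLSP (Theorem 4.7) and to every momentum parameter (Theorem 4.8). The latter answers, for the LLSP, the question in [10] about Adam-style algorithms.

Section 2 collects notation and tools, and Section 3 recalls the algorithm. Section 4 contains the convergence analysis, Section 5 the lower bounds, and Section 6 some remaining questions.

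## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The symmetric and positive semidefinite $d\times d$ matrices form the sets $\mathbb S^d$ and $\mathbb S^d_+$, and $\preceq$ is the semidefinite order. The coordinate vectors are $\iota_1,\dots,\iota_d$, and $\mathbf 1$ is their sum. We set
$$
e_k=x_k-x^*,\qquad P_k=\eta D_k,\qquad \mathcal P=\{P\in\mathbb S^d:\theta\alpha I\preceq P\preceq\alpha I\},
$$
$$
L_B=\frac LB+\Big(1-\frac1B\Big)\lambda_1 .
$$

### 2.2. Linear algebra

**Lemma 2.1** (Perron–Frobenius theorem for cones [1, Chapter 1, Theorem 3.2]). *If a linear map on $\mathbb S^d$ sends $\mathbb S^d_+$ into itself, then its spectral radius is an eigenvalue with an eigenvector in $\mathbb S^d_+$.*

For $Y,Z\in\mathbb S^d$, the Cauchy–Schwarz inequality gives
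$$
\operatorname{tr}(YZYZ)\le\|YZ\|_F^2=\operatorname{tr}(Y^2Z^2). \tag{2.1}
$$
If $Y\succeq0$, the left side equals $\|Y^{1/2}ZY^{1/2}\|_F^2$ and is nonnegative.

### 2.3. Probability theory

Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ batches, and let $r^*=Ax^*-b$. Then
$$
g_k=M_ke_k+h_k,\qquad M_k=\frac1B\sum_{l=1}^B\frac{a_{\xi_l}a_{\xi_l}^\top}{p_{\xi_l}},\qquad h_k=\frac1B\sum_{l=1}^B\frac{r^*_{\xi_l}a_{\xi_l}}{p_{\xi_l}}.
$$
The pairs $(M_k,h_k)$ are independent copies of a pair $(M,h)$ that takes finitely many values. We have $0\preceq M\preceq LI$, $\mathbb EM=H$, and $\mathbb Eh=A^\top r^*=0$. For $0\preceq P\preceq\alpha I$, independence within a batch gives
$$
\begin{aligned}
\mathbb E[MPM]&=\frac1B\sum_{i=1}^n\frac{a_i^\top Pa_i}{p_i}a_ia_i^\top+\Big(1-\frac1B\Big)HPH\\
&\preceq\frac{\alpha L}BH+\Big(1-\frac1B\Big)HPH\preceq\alpha L_BH.
\end{aligned} \tag{2.2}
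$$

## 3. SGA-RMSProp

**Algorithm 3.1** (SGA-RMSProp [10]). Given $\eta,\varepsilon>0$, $0<\underline u\le\overline u$, and $x_1$, set $u_0=\overline u^{-2}\mathbf 1$. For $k=1,2,\dots$:

1. Draw $g_k$ by (1.2).
2. If $g_{k,j}^2\le u_{k-1,j}$ for some $j$, take $\beta_k=1$. Otherwise take any $\beta_k\in[0,1]$ such that, for all $j$,
$$\beta_ku_{k-1,j}+(1-\beta_k)g_{k,j}^2\le\min\{\underline u^{-2},(1+\varepsilon)^2u_{k-1,j}\}.$$
3. Update $u_k$ and $x_{k+1}$ by (1.1).

Solving the inequalities in step 2 for $\beta_k$ gives the interval in [10, Algorithm 3.2]. A *selection rule* is any way of making this choice as a function of $x_1$ and the first $k$ batches. The next statement is essentially [10, Proposition 3.1].

**Proposition 3.1.** *For every selection rule, $P_k$ is diagonal and $\mathcal F_k$-measurable, $P_0=\alpha I$, and*
$$
P_k\in\mathcal P,\qquad P_k\preceq P_{k-1}\preceq(1+\varepsilon)P_k,\qquad \sum_{k\ge1}\|P_k-P_{k-1}\|\le d\alpha(1-\theta).
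$$

*Proof.* Step 2 gives $u_{k-1,j}\le u_{k,j}\le\min\{\underline u^{-2},(1+\varepsilon)^2u_{k-1,j}\}$ by induction. The last bound follows by summing $\|P_k-P_{k-1}\|\le\operatorname{tr}(P_{k-1}-P_k)$. ∎

## 4. Convergence analysis of SGA-RMSProp

### 4.1. Consistent LLSP

Here $h_k=0$, so $e_{k+1}=(I-P_kM_k)e_k$. For a given selection rule we study
$$
\mathcal E_K=\sup_{x_1\ne x^*}\frac{\mathbb E\|x_{K+1}-x^*\|^2}{\|x_1-x^*\|^2}.
$$
The left side of (1.3) is at most $\mathcal E_K^{1/2}\|x_1-x^*\|$.

For a fixed $P\succ0$, write $W=P^{-1}$, and write $\tilde Z=P^{1/2}ZP^{1/2}$ for any matrix $Z$. Let $\rho(P)$ be the spectral radius of the map
$$
\mathcal T_P(X)=\mathbb E[(I-\tilde M)X(I-\tilde M)],\qquad X\in\mathbb S^d .
$$
Thus $\rho_0:=\rho(\alpha I)$ is the mean-square rate of SGD with step size $\alpha$. Define
$$
S(Y)=\mathbb E\operatorname{tr}(YMYM),\qquad \alpha^*=\min_{0\ne Y\succeq0}\frac{2\operatorname{tr}(YHY)}{S(Y)}, \tag{4.1}
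$$
$$
\gamma_*=\max\big\{\rho_0,\ 1-\theta^2(1-\rho_0)-2\theta(1-\theta)\alpha\lambda_d\big\}. \tag{4.2}
$$

The number $\alpha^*$ is the SGD threshold of [4, 9, 12]. By (2.1) and (2.2), $\alpha^*\ge2/L_B$. For $p_i=\|a_i\|^2/\|A\|_F^2$, testing (4.1) with $Y=I$ and with the projector onto a top eigenvector of $H$ gives $\alpha^*\le\min\{2B/L,2/\lambda_1\}\le4/L_B$. In particular, $\alpha^*=2/\|A\|_F^2$ for this sampling when $B=1$.

We need two lemmas. The first compares every fixed preconditioner in $\mathcal P$ with SGD. No commutativity is assumed.

**Lemma 4.1.** *We have $\rho_0<1$ if and only if $\alpha<\alpha^*$. In that case, for every $P\in\mathcal P$,*
$$
\rho(P)\le\gamma_*\le1-\theta(1-\rho_0)<1,
$$
*and for all $z\in\mathbb R^d$ and $k\ge0$,*
$$
\mathbb E\|(I-PM_k)\cdots(I-PM_1)z\|^2\le\theta^{-1}\sqrt d\,\gamma_*^k\|z\|^2. \tag{4.3}
$$

*Proof.* The map $\mathcal T_P$ is self-adjoint and preserves $\mathbb S^d_+$. By Lemma 2.1, $\rho(P)$ is the maximum of $\langle X,\mathcal T_PX\rangle/\|X\|_F^2$ over nonzero $X\succeq0$. Substituting $X=W^{1/2}YW^{1/2}$ gives
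$$
1-\rho(P)=\min_{0\ne Y\succeq0}\frac{2\operatorname{tr}(YHYW)-S(Y)}{\operatorname{tr}(YWYW)}. \tag{4.4}
$$
The case $P=\alpha I$ proves the first claim, which is the known criterion for SGD.

Let $\delta=1-\rho_0>0$. Take $P=\alpha I$ in (4.4), and let $Y$ be the projector onto a bottom eigenvector of $H$. This shows $\delta\le2\alpha\lambda_d$. Hence
$$
1-\gamma_*=\min\{\delta,\ \theta^2\delta+2\theta(1-\theta)\alpha\lambda_d\}\ge\theta\delta .
$$

Now let $P\in\mathcal P$ and $Y\succeq0$. We use (4.4) for $\alpha I$, together with $YHY\succeq\lambda_dY^2$ and $W\succeq\alpha^{-1}I$:
$$
\begin{aligned}
2\operatorname{tr}(YHYW)-S(Y)&=\big[2\alpha^{-1}\operatorname{tr}(YHY)-S(Y)\big]+2\operatorname{tr}\big(YHY(W-\alpha^{-1}I)\big)\\
&\ge\operatorname{tr}\big(Y^2\chi(W)\big),
\end{aligned}
$$
where $\chi(w)=\delta\alpha^{-2}+2\lambda_d(w-\alpha^{-1})$.

The function $\chi(w)-(1-\gamma_*)w^2$ is concave. By (4.2) it is nonnegative at $w=1/\alpha$ and $w=1/(\theta\alpha)$, and therefore on the spectrum of $W$. With (2.1), this gives
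$$
\operatorname{tr}\big(Y^2\chi(W)\big)\ge(1-\gamma_*)\operatorname{tr}(Y^2W^2)\ge(1-\gamma_*)\operatorname{tr}(YWYW).
$$
So $\rho(P)\le\gamma_*$ by (4.4).

Finally, put $y=W^{1/2}z$. Since $\mathcal T_P$ is self-adjoint, the left side of (4.3) is at most
$$\alpha\operatorname{tr}\mathcal T_P^k(yy^\top)\le\alpha\sqrt d\,\rho(P)^k\|y\|^2 .$$
As $\|y\|^2\le\|z\|^2/(\theta\alpha)$, this proves (4.3). ∎

The second lemma passes from fixed to adaptive preconditioners. Freezing a Lyapunov function is a classical device for slowly varying systems [6]. Here the preconditioner may also jump, and it may depend on the sample that it multiplies.

**Lemma 4.2.** *Let $F(P,M)$ be square matrices such that*
$$
\|F(P,M)\|\le\Lambda,\qquad\|F(P,M)-F(P',M)\|\le\ell\|P-P'\|
$$
*for all $P,P'\in\mathcal P$ and all values of $M$, where $\Lambda\ge1$ and $\ell>0$. Suppose that $\gamma\in(0,1)$ and*
$$
|z|_P^2:=\sum_{k\ge0}\gamma^{-k}\,\mathbb E\|F(P,M_k)\cdots F(P,M_1)z\|^2\le\Gamma\|z\|^2
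$$
*for all $P\in\mathcal P$ and all $z$. Let $P_k\in\mathcal P$ be $\mathcal F_k$-measurable, with $\sum_{k=j+1}^K\|P_k-P_{k-1}\|\le v$ on every sample path. Then every $\mathcal F_j$-measurable vector $z_j$ satisfies*
$$
\mathbb E\|F(P_K,M_K)\cdots F(P_{j+1},M_{j+1})z_j\|^2\le\Gamma\Big(\frac{\Gamma\Lambda^2}\gamma\Big)^{2\Gamma\Lambda\ell v/\gamma}\gamma^{K-j}\,\mathbb E\|z_j\|^2 .
$$

*Proof.* The function $|\cdot|_P^2$ is a quadratic form with $|z|_P\ge\|z\|$. Shifting the series gives
$$
\mathbb E|F(P,M)z|_P^2+\gamma\|z\|^2=\gamma|z|_P^2. \tag{4.5}
$$
Put $\tau=\gamma/(2\Gamma\Lambda\ell)$, $J=\Gamma\Lambda^2/\gamma\ge1$, and $z_k=F(P_k,M_k)z_{k-1}$ for $k>j$.

Define reference matrices $Q_k$, starting from $Q_j=P_j$. If $\|P_k-Q_{k-1}\|\le\tau$, set $Q_k=Q_{k-1}$. Otherwise set $Q_k=P_k$ and call step $k$ a *reset*. Let $\nu_k$ count the resets up to time $k$. Each reset uses more than $\tau$ of the total variation, so $\nu_K\le v/\tau$.

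Abbreviate $Q=Q_{k-1}$, $z=z_{k-1}$, and $\hat z=F(Q,M_k)z$. If step $k$ is not a reset, then
$$
|z_k|_Q^2-|\hat z|_Q^2\le|z_k-\hat z|_Q\,|z_k+\hat z|_Q\le2\Gamma\Lambda\ell\tau\|z\|^2=\gamma\|z\|^2 .
$$
If it is a reset, then
$$J^{-1}|z_k|_{Q_k}^2\le J^{-1}\Gamma\Lambda^2\|z\|^2=\gamma\|z\|^2 .$$
In both cases $U_k:=J^{-\nu_k}|z_k|^2_{Q_k}$ satisfies
$$
U_k\le J^{-\nu_{k-1}}\big(|F(Q,M_k)z|_Q^2+\gamma\|z\|^2\big).
$$
The right side no longer involves $P_k$, and $Q,z,\nu_{k-1}$ are $\mathcal F_{k-1}$-measurable. By (4.5), $\mathbb E[U_k\mid\mathcal F_{k-1}]\le\gamma U_{k-1}$. The claim follows from $U_j\le\Gamma\|z_j\|^2$ and $\|z_K\|^2\le J^{v/\tau}U_K$. ∎

We can now state the main result.

**Theorem 4.3.** *Consider a consistent LLSP, any probabilities $p_i>0$, any $B\ge1$, any $\varepsilon>0$, and any selection rule.*

1. *For every step size, $\mathcal E_K\ge\rho_0^K$ for all $K\ge1$.*
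2. *If $\alpha<\alpha^*$, then $\gamma_*\le1-\theta(1-\rho_0)<1$. For every $\gamma\in(\gamma_*,1)$, all $x_1$, and all $K$,*
$$
\mathbb E\|x_{K+1}-x^*\|^2\le C\gamma^K\|x_1-x^*\|^2, \tag{4.6}
$$
*where*
$$
C=\Gamma\Big(\frac{\Gamma\Lambda^2}\gamma\Big)^{2\Gamma\Lambda\alpha Ld(1-\theta)/\gamma},\qquad\Gamma=\frac{\sqrt d\,\gamma}{\theta(\gamma-\gamma_*)},\qquad\Lambda=1+\alpha L .
$$

*Consequently, a bound of the form (4.6) with $\gamma<1$ holds if and only if $\eta\overline u<\alpha^*$.*

*Proof.* For part 1, fix $K$ and suppose $\|e_1\|\le(\overline uL)^{-1}(1+\alpha L)^{-K}$. On every sample path and for every $k\le K$,
$$\|g_k\|\le L(1+\alpha L)^{k-1}\|e_1\|\le1/\overline u .$$
Hence $\beta_1=\dots=\beta_K=1$, and $\mathbb E\|e_{K+1}\|^2=\operatorname{tr}\mathcal T^K_{\alpha I}(e_1e_1^\top)$. By scaling and linearity, $\operatorname{tr}\mathcal T_{\alpha I}^K(X)\le\mathcal E_K\operatorname{tr}X$ for all $X\succeq0$. Now take for $X$ the eigenvector from Lemma 2.1.

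For part 2, apply Lemma 4.2 with $F(P,M)=I-PM$, $\ell=L$, and $j=0$. Summing (4.3) gives the stated $\Gamma$, and Proposition 3.1 gives $v=d\alpha(1-\theta)$.

If $\alpha\ge\alpha^*$, then $\rho_0\ge1$, so part 1 gives $\mathcal E_K\ge1$ for all $K$. ∎

Neither $\gamma_*$ nor $C$ depends on $\varepsilon$. If $0<1-\rho_0\le2\theta\alpha\lambda_d/(1+\theta)$, then $\gamma_*=\rho_0$. In that case the theorem determines the rate exactly, for every rule: $\lim_K\mathcal E_K^{1/K}=\rho_0$.

The constant $C$ is large. For $\alpha<2/L_B$ we obtain much smaller constants by measuring the error in the norm of $P_k^{-1}$, as is usual for AdaGrad [8].

**Theorem 4.4.** *In the setting of Theorem 4.3, let*
$$\phi(t)=(1-t)^2+\frac{t(\alpha L-t)}B,\qquad q=\max\{\phi(\theta\alpha\lambda_d),\phi(\alpha\lambda_1)\}.$$

1. *We have $\mathcal E_K\le\min\{q+\varepsilon,(\sqrt q+\varepsilon)^2\}^K$. If $\alpha L_B\le2$, then $q\le1-(2-\alpha L_B)\theta\alpha\lambda_d$.*
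2. *If $c\ge2$ and $\alpha L_B+1/c\le2$, then for every $\varepsilon>0$,*
$$
\mathcal E_K\le\theta^{-cd}\big(1-(2-\alpha L_B-1/c)\,\theta\alpha\lambda_d\big)^K .
$$

*Proof.* Let $V_k=e_{k+1}^\top P_k^{-1}e_{k+1}$. Then $V_0=\|e_1\|^2/\alpha$ and $V_K\ge\|e_{K+1}\|^2/\alpha$.

Fix $k$, and take tildes with respect to $P_{k-1}$. Put $z=P_{k-1}^{-1/2}e_k$, $R=P_{k-1}P_k^{-1}$, and $r_k=\|R\|$. Then $\|z\|^2=V_{k-1}$, $I\preceq R\preceq r_kI$, and $r_k\le1+\varepsilon$. Moreover,
$$
P_k^{-1/2}e_{k+1}=R^{1/2}z-R^{-1/2}\tilde M_kz=R^{-1/2}\big[(I-\tilde M_k)z+(R-I)z\big].
$$
Let $\hat V=\|(I-\tilde M_k)z\|^2$. Expanding the squared norm of the middle expression, and applying the triangle inequality to the last one, gives
$$
V_k\le\hat V+(r_k-1)V_{k-1},\qquad V_k^{1/2}\le\hat V^{1/2}+\varepsilon V_{k-1}^{1/2}. \tag{4.7}
$$

By (2.2), $\mathbb E[\hat V\mid\mathcal F_{k-1}]\le z^\top\phi(\tilde H)z$. The spectrum of $\tilde H$ lies in $[\theta\alpha\lambda_d,\alpha\lambda_1]$. On this interval $\phi$ is convex and
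$$
\phi(t)\le1-(2-\alpha L_B)t. \tag{4.8}
$$
Thus $\mathbb E[\hat V\mid\mathcal F_{k-1}]\le qV_{k-1}$. Part 1 now follows from (4.7), Minkowski's inequality, and (4.8).

For part 2, note that $r^c\ge(1+c(r-1)/2)^2\ge2c(r-1)$ for $r\ge1$. Also $V_{k-1}-\hat V\le2z^\top\tilde M_kz$, and the right side is nonnegative. By (4.7),
$$
r_k^{-c}V_k\le r_k^{1-c}\hat V+(r_k-1)r_k^{-c}(V_{k-1}-\hat V)\le\hat V+c^{-1}z^\top\tilde M_kz .
$$
Taking conditional expectations and using (4.8) gives
$$
\mathbb E[r_k^{-c}V_k\mid\mathcal F_{k-1}]\le\big(1-(2-\alpha L_B-1/c)\theta\alpha\lambda_d\big)V_{k-1}.
$$
Iterate this bound for $(r_1\cdots r_k)^{-c}V_k$. Since $r_k\le\det P_{k-1}/\det P_k$, we have $r_1\cdots r_K\le\theta^{-d}$, and part 2 follows. ∎

**Corollary 4.5.** *Consider a consistent LLSP and any selection rule.*

1. *Let $\alpha=2/(\lambda_1+\lambda_d)$ and $d\ge2$. Then*
$$
\mathcal E_K^{1/2}\le\Big(\sqrt{(1-\theta\alpha\lambda_d)^2+\alpha^2L\lambda_1/B}+\varepsilon\Big)^K,
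$$
*and this base is strictly smaller than the base in (1.3). Moreover, R-linear convergence holds for every $\varepsilon>0$ as soon as $B>(L-\lambda_1)/\lambda_d$.*
2. *Let $\alpha=1/L_B$. For all $B\ge1$ and $\varepsilon>0$,*
$$
\mathcal E_K\le\theta^{-2d}\Big(1-\frac{\theta\lambda_d}{2L_B}\Big)^K .
$$
*The factor $\theta^{-2d}$ can be dropped if $\varepsilon\le\theta\lambda_d/(2L_B)$.*

*Proof.* In part 1, $|1-t|\le1-\theta\alpha\lambda_d$ on $[\theta\alpha\lambda_d,\alpha\lambda_1]$. Hence $q\le(1-\theta\alpha\lambda_d)^2+\alpha^2L\lambda_1/B$. Since $L\ge\|A\|_F^2\ge2\lambda_d$, we have $\sigma^2>L\lambda_1/B$, which gives the comparison. The condition on $B$ is equivalent to $\alpha L_B<2$, so it implies $\alpha<\alpha^*$.

Part 2 follows from the two parts of Theorem 4.4, with $c=2$. ∎

Suppose $B\le L/\lambda_1$, so that $BL_B\le2L$. With $\varepsilon\le\theta\lambda_d/(2L_B)$, part 2 reaches relative error $\zeta\le1/2$ after
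$$
O\Big(\frac{L}{\theta\lambda_d}\log\frac1\zeta\Big)
$$
sampled rows. For row-norm sampling, this is the randomized Kaczmarz bound [14] up to the factor $\theta^{-1}$. The corresponding count in [10, Corollary 4.4] is of order $\theta^{-3}\kappa^2(L/\lambda_d)\log(2d)\log(1/\zeta)$.

**Remark 4.6.** Part 2 of Theorem 4.3 uses only that $P_k\in\mathcal P$ is adapted and has bounded variation. It therefore also holds for diagonal AdaGrad and AMSGrad with preconditioners clipped to $[\underline u,\overline u]$.

For RMSProp with constant $\beta$ and the same clipping, we have $u_k\ge\beta u_{k-1}$. An entry of $P_k$ then rises by at most $\alpha(1-\sqrt\beta)$ per step, so Lemma 4.2 applies with $v=d\alpha(1+2K(1-\sqrt\beta))$. This method thus also converges R-linearly in mean square for each $\alpha<\alpha^*$, once $\beta$ is close enough to one.

### 4.2. Inconsistent LLSP

Now $e_{k+1}=(I-P_kM_k)e_k-P_kh_k$. Let
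$$
N=\mathbb E[hh^\top]=\frac1B\sum_{i=1}^n\frac{(r_i^*)^2}{p_i}a_ia_i^\top,\qquad\text{so that}\qquad\operatorname{tr}N\le\frac{L\|r^*\|^2}B .
$$

**Theorem 4.7.** *Let $\alpha<\alpha^*$, and let $C,\gamma$ be as in Theorem 4.3. For every $B$, $\varepsilon$, and selection rule,*
$$
(\mathbb E\|e_{K+1}\|^2)^{1/2}\le\sqrt C\Big(\gamma^{K/2}\|e_1\|+\frac{\alpha\sqrt{\operatorname{tr}N}}{1-\sqrt\gamma}\Big), \tag{4.9}
$$
$$
\limsup_{K\to\infty}\mathbb E\|Ae_K\|^2\le\frac{\alpha\|A\|_F\|H^{-1/2}N\|_F}{2(1-\alpha/\alpha^*)}. \tag{4.10}
$$
*If $\alpha L_B<2$, the left side of (4.10) is also at most $\alpha\operatorname{tr}N/(2-\alpha L_B)$.*

*Proof.* Let $\Phi_{K,j}=(I-P_KM_K)\cdots(I-P_{j+1}M_{j+1})$. For $0\le j\le K$,
$$
e_{K+1}=\Phi_{K,j}e_{j+1}-\sum_{l=j+1}^K\Phi_{K,l}P_lh_l. \tag{4.11}
$$
The vector $P_lh_l$ is $\mathcal F_l$-measurable. Take $j=0$, apply Lemma 4.2 to each term, and use Minkowski's inequality. This proves (4.9).

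Next fix $P\in\mathcal P$, and let $y_0=0$ and $y_k=(I-PM_k)y_{k-1}-Ph_k$. The vector $y_{k-1}$ has mean zero and is independent of $(M_k,h_k)$, so the cross terms in its covariance recursion vanish. Since $\rho(P)<1$, the covariances increase to a limit $\Sigma=\Sigma_P\succeq0$, which satisfies
$$
H\Sigma W+W\Sigma H-\mathbb E[M\Sigma M]=N. \tag{4.12}
$$
Pairing (4.12) with $\Sigma$ and using (4.1) gives
$$
2\Big(\frac1\alpha-\frac1{\alpha^*}\Big)\|H^{1/2}\Sigma\|_F^2\le\operatorname{tr}(N\Sigma)\le\|H^{-1/2}N\|_F\|H^{1/2}\Sigma\|_F .
$$
Since $\operatorname{tr}(H\Sigma)\le\|A\|_F\|H^{1/2}\Sigma\|_F$, the right side of (4.10) bounds $\operatorname{tr}(H\Sigma)$. Pairing (4.12) with $P$ and using (2.2) gives instead
$$(2-\alpha L_B)\operatorname{tr}(H\Sigma)\le\alpha\operatorname{tr}N .$$

It remains to show that $\limsup_K\mathbb E\|Ae_K\|^2\le\sup_{P\in\mathcal P}\operatorname{tr}(H\Sigma_P)$. Fix $m$ and take $j=K-m$ in (4.11). By (4.9) and Lemma 4.2, the first term has $L^2$ norm $O(\gamma^{m/2})$, uniformly in $K$.

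In the sum, replace $P_{j+1},\dots,P_K$ by $P_j$. The change is at most $\|P_j-P_K\|$ times a constant independent of $K$. The sequence $P_k$ is monotone and bounded, so the change tends to zero in $L^2$ as $K\to\infty$. Given $\mathcal F_j$, the modified sum is distributed as $-y_m$ with $P=P_j$, so its second moment is at most $\Sigma_{P_j}$. Let $K\to\infty$ and then $m\to\infty$. ∎

The two limiting bounds do not involve $\theta$, $\varepsilon$, or $C$. Under the hypotheses of [10, Theorem 4.7] we have $2-\alpha L_B\ge\alpha\lambda_d/2$, and therefore
$$
\limsup_K\mathbb E\|e_K\|^2\le\frac{2L\|r^*\|^2}{B\lambda_d^2}.
$$
This is smaller than the square of the radius bound given there by a factor of at least $4\theta^{-3}\log(d+1)$.

### 4.3. Adam-style algorithm

Keep the choice of $\beta_k$ and the update of $u_k$. For $\mu\in[0,1)$, replace the update of $x_k$ by
$$
m_0=0,\qquad m_k=\mu m_{k-1}+(1-\mu)g_k,\qquad x_{k+1}=x_k-P_km_k. \tag{4.13}
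$$
With $\Delta=M-H$, define
$$
\alpha^*_\mu=\min_{0\ne Y\succeq0}\frac{2\operatorname{tr}(YHY)}{\frac{1-\mu}{1+\mu}\operatorname{tr}(YHYH)+\mathbb E\operatorname{tr}(Y\Delta Y\Delta)}.
$$
Then $\alpha_\mu^*\ge\alpha_0^*=\alpha^*$.

**Theorem 4.8.** *Consider a consistent LLSP, any $B\ge1$, and $\alpha<\alpha_\mu^*$. There are $C<\infty$ and $\gamma<1$, independent of $x_1$, $\varepsilon$, and the selection rule, such that the iteration (4.13) satisfies (4.6).*

For a fixed preconditioner, Cai et al. [2] give a mean-square criterion in which momentum contributes a commutator term. We discard that term to obtain a condition that is monotone in $P$, and we include the full calculation.

*Proof.* The state $(e_{k+1},m_k)$ is obtained from $(e_k,m_{k-1})$ by applying $F(P_k,M_k)$, where
$$
F(P,M)=\begin{pmatrix}I-(1-\mu)PM&-\mu P\\(1-\mu)M&\mu I\end{pmatrix}.
$$
Let $\mathcal K_P(Z)=\mathbb E[F(P,M)ZF(P,M)^\top]$. We claim that $\mathcal K_P$ has spectral radius below one for every $P\in\mathcal P$.

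Granting this, compactness gives a $\gamma<1$ exceeding all these radii. The sum $\sum_k\gamma^{-k}\mathcal K_P^k=(\mathrm{Id}-\mathcal K_P/\gamma)^{-1}$ is continuous in $P$, hence bounded on $\mathcal P$. Lemma 4.2 and Proposition 3.1 then prove the theorem.

To prove the claim, fix $P$. The substitution used for (4.4), together with $W\succeq\alpha^{-1}I$, shows that every nonzero $X\succeq0$ satisfies
$$
2\operatorname{tr}(X\tilde HX)>\frac{1-\mu}{1+\mu}\operatorname{tr}(X\tilde HX\tilde H)+\mathbb E\operatorname{tr}(X\tilde\Delta X\tilde\Delta). \tag{4.14}
$$
In the coordinates $(W^{1/2}e,\ W^{1/2}(e+Pm))$, the matrix $F(P,M)$ becomes the case $s=1$ of
$$
F_s=\begin{pmatrix}G-s(1-\mu)\tilde\Delta&-\mu I\\I&0\end{pmatrix},\qquad G=(1+\mu)I-(1-\mu)\tilde H .
$$
Let $\omega(s)$ be the spectral radius of $Z\mapsto\mathbb E[F_sZF_s^\top]$.

Testing (4.14) with projectors onto eigenvectors of $\tilde H$ shows that each eigenvalue $t$ of $G$ satisfies $|t|<1+\mu$. Both roots of $\zeta^2-t\zeta+\mu$ then lie in the open unit disc, so $\omega(0)<1$.

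Suppose $\omega(1)\ge1$. By continuity, $\omega(s)=1$ for some $s\in(0,1]$. Lemma 2.1 gives a nonzero positive semidefinite fixed point. Its two diagonal blocks are equal, say to $X$, and so $X\ne0$. If $E$ is its upper right block, then
$$
E+\mu E^\top=GX,
$$
$$
(1-\mu^2)X=GXG-\mu(GE+E^\top G)+s^2(1-\mu)^2\,\mathbb E[\tilde\Delta X\tilde\Delta].
$$
Let $Z_+$ and $Z_-$ be the symmetric and antisymmetric parts of $GX$. The first equation gives $E=Z_+/(1+\mu)+Z_-/(1-\mu)$. Also $\operatorname{tr}(GXGX)=\|Z_+\|_F^2-\|Z_-\|_F^2$. Pairing the second equation with $X$ yields
$$
\begin{aligned}
(1-\mu^2)\|X\|_F^2&=\frac{1-\mu}{1+\mu}\|Z_+\|_F^2-\frac{1+\mu}{1-\mu}\|Z_-\|_F^2+s^2(1-\mu)^2\,\mathbb E\operatorname{tr}(X\tilde\Delta X\tilde\Delta)\\
&\le\frac{1-\mu}{1+\mu}\operatorname{tr}(GXGX)+(1-\mu)^2\,\mathbb E\operatorname{tr}(X\tilde\Delta X\tilde\Delta).
\end{aligned}
$$
Insert the definition of $G$. The terms in $\|X\|_F^2$ cancel, and division by $(1-\mu)^2$ gives the negation of (4.14). Hence $\omega(1)<1$. ∎

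## 5. Sharpness of the estimates

### 5.1. The rate

**Proposition 5.1.** *Let $d\ge2$, let the rows of $A$ be all vectors in $\{\pm1\}^d$, and let $b=0$. Use uniform sampling with $B=1$. For every $\alpha<\alpha^*$, $\theta\in(0,1]$, and $\varepsilon>0$, there is a selection rule with $\lim_K\mathcal E_K^{1/K}=\gamma_*$.*

*Proof.* Here $H=\lambda I$ with $\lambda=2^d$, and
$$
\mathbb E(I-tM)^2=\psi(t)I,\qquad\psi(t)=1-2t\lambda+dt^2\lambda^2 .
$$
By Lemma 2.1, $\rho(tI)=\psi(t)$. Thus (4.2) becomes $\gamma_*=\max\{\psi(\alpha),\psi(\theta\alpha)\}$. In view of Theorem 4.3, it suffices to show $\liminf_K\mathcal E_K^{1/K}\ge\psi(\theta\alpha)$ when $\theta<1$.

Choose $\alpha=t_0>\dots>t_m=\theta\alpha$ with $t_{k-1}\le(1+\varepsilon)t_k$, and with $d\lambda t_k\ne1$ for $0<k<m$. Use the rule that makes $P_k=t_kI$ for $k\le m$ whenever this is allowed, and takes $\beta_k=1$ otherwise.

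Let $x_1$ be a large multiple of $\iota_1$, and consider the event that the first $m$ sampled rows equal $\mathbf 1$. On this event, for $k\le m$,
$$g_k=\lambda(\mathbf 1^\top x_1)\prod_{0<l<k}(1-d\lambda t_l)\,\mathbf 1 .$$
Its entries exceed $1/\underline u$ in absolute value, so all $m$ choices are allowed. Also $x_{m+1}\ne0$, because the component orthogonal to $\mathbf 1$ has not changed. Each later step multiplies the conditional mean-square error by exactly $\psi(\theta\alpha)$. The event has positive probability, so the claim follows. ∎

### 5.2. The prefactor

For $B=1$ and $\alpha L\le1$, Theorem 4.4 gives $\mathcal E_K\le\theta^{-2d}$. The next result shows that exponential dependence on $d$ cannot be avoided when $\theta<1/4$. The experiments in [10] use $\theta=1/5$ and $\theta=1/10$.

**Proposition 5.2.** *Fix $d\ge2$, $B=1$, and any parameters $\eta$, $\varepsilon$, and $\underline u<\overline u$. For every $c<\big((1+\theta^{-1})/4\big)^{d-1}$, there are a consistent LLSP with uniform sampling and $\alpha L\le1$, a selection rule, and a time $K$ such that $\mathcal E_K\ge c$.*

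*Proof.* Fix $r\in(1,1/\theta)$ and an integer $m\ge1$ with $r^{1/m}\le1+\varepsilon$. Let $P^{(i)}$ be diagonal, with its first $i$ entries equal to $\alpha/r$ and the others equal to $\alpha$. Set $v_1=\iota_1$ and, for $i<d$,
$$
w_i=\sqrt r\,\frac{v_i}{\|v_i\|}-\iota_{i+1},\qquad v_{i+1}=\tfrac12\big(v_i+\sqrt r\,\|v_i\|\,\iota_{i+1}\big).
$$
Then $\|v_d\|^2=((1+r)/4)^{d-1}$, and the $i$th entry of $v_i$ is positive. The vector $v_{i+1}$ is orthogonal to $w_1,\dots,w_i$, and $v_i-v_{i+1}$ is a multiple of $P^{(i)}w_i$. Hence $v_{i+1}=\Pi_iv_i$, where $\Pi_i$ is the orthogonal projector onto $\{w_1,\dots,w_i\}^\perp$ for the inner product of $(P^{(i)})^{-1}$. Note that $\|\Pi_i\|\le\sqrt r$.

Take $b=0$ and $n=2d-1$ rows. The *main* rows are $s_iw_i$ for $i<d$, and the *auxiliary* rows are $\tau(\iota_i+\tau\mathbf 1)$ for $i\le d$. For $\tau>0$ the matrix has full column rank.

*Step 1: a limiting process.* Let $M_k^0$ be the sample matrix for $\tau=0$. Given successive time windows $I_1,I_2,\dots$, call a step *marked* if, for some $i$, it is one of the first $m$ draws of auxiliary row $i$ in $I_i$. Start from $Q_0=\alpha I$. At a marked step in $I_i$, divide the $i$th diagonal entry by $r^{1/m}$. At other steps, set $Q_k=Q_{k-1}$. Define $y_1=\iota_1$ and $y_{k+1}=(I-Q_kM_k^0)y_k$.

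We claim the following for every $i\le d$ and $\zeta>0$. There are positive $s_1,\dots,s_{i-1}$ with $n\alpha s_l^2\|w_l\|^2\le1$, windows $I_1,\dots,I_{i-1}$, and a later time $T$ such that, when $s_l=0$ for $l\ge i$, the event
$$
Q_T=P^{(i-1)},\qquad\|y_{T+1}-v_i\|<\zeta,\qquad y_{k,l}\ne0\ \text{ for all marked }k\in I_l,\ l<i \tag{5.1}
$$
has probability greater than $1-\zeta$.

For $i=1$, take $T=0$. Suppose the claim holds for some $i<d$, and apply it with a small $\zeta'$. Choose $I_i=\{T+1,\dots,T'\}$ long enough to contain $m$ marked steps with probability greater than $1-\zeta'$. We work on the intersection of the two events.

While $s_i=0$ we have $M_k^0v_i=0$, so $y_k-v_i$ obeys the same recursion as $y_k$. Each step is nonexpansive in the norm of $Q_k^{-1}$. The changes of norm within $I_i$ cost a total factor $\sqrt r$, and conversion to the Euclidean norm costs another $\sqrt r$. Hence
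$$\|y_k-v_i\|<r\zeta'\qquad(T<k\le T'+1).$$
For small $\zeta'$ this forces $y_{k,i}\ne0$. These conditions are open and concern finitely many sample paths, so they persist for a sufficiently small $s_i>0$.

After time $T'$ the preconditioner is $P^{(i)}$. In the coordinates $(P^{(i)})^{-1/2}y$, the component orthogonal to the rescaled main rows stays constant. On their span we have $\mathbb E(I-\tilde M^0)^2\preceq I-\mathbb E\tilde M^0\prec I$. Therefore $y_k\to\Pi_iy_{T'+1}$ in conditional mean square. This limit is within $r^{3/2}\zeta'$ of $v_{i+1}$. Taking $\zeta'$ small and the final time large proves the claim for $i+1$.

*Step 2: realization by SGA-RMSProp.* Take $i=d$ in the claim, and start the algorithm at $x_1=\tau^{-4}\iota_1$. At a marked step in $I_l$, choose $\beta_k$ so that $u_{k,l}=r^{2/m}u_{k-1,l}$, if this is allowed. In all other cases take $\beta_k=1$.

On each sample path in (5.1), we show by induction on $k$ that $\tau^4x_k\to y_k$ and $P_k\to Q_k$ as $\tau\to0$. Only marked steps need attention. At such a step in $I_l$ we have $y_{k,l}\ne0$. So $|g_{k,l}|$ is of exact order $\tau^{-2}$, and every other $|g_{k,j}|$ is of exact order $\tau^{-1}$. Thus $g_{k,j}^2>u_{k-1,j}$ for all $j$ when $\tau$ is small.

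The prescribed $1-\beta_k$ is of order $\tau^4$, so the other entries of $u_k$ change by $O(\tau^2)$. Since $r^{1/m}\le1+\varepsilon$ and $r<1/\theta$, the choice is allowed. This completes the induction.

For small $\tau$ we have $\alpha L\le1$, and for small $\zeta$,
$$\liminf_{\tau\to0}\mathcal E_T\ge(1-\zeta)(\|v_d\|-\zeta)^2 .$$
Taking $r$ close to $1/\theta$ and $\zeta$ close to zero finishes the proof. ∎

## 6. Concluding remarks

On the consistent LLSP, SGA-RMSProp has exactly the same range of uniform mean-square linear convergence as SGD, for every batch size. The adjusted level affects neither this range nor the sharp rate bound $\gamma_*$. Its role is to control the transient growth of the error.

Several questions remain open. Our necessary condition concerns mean-square bounds that are uniform in $x_1$. It does not exclude convergence beyond $\alpha^*$ from a particular point, in the first moment, or almost surely. The constant in Theorem 4.3 is probably far from optimal for $2/L_B\le\alpha<\alpha^*$. For $\mu>0$, we have proved only that the condition $\alpha<\alpha^*_\mu$ is sufficient.
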